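# The cost of the longest step: a long-step interior point algorithm with saturating transformation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy variant of the long-step interior point framework of E.-Nagy and Varga for transformation functions that saturate quickly, such as tanh and erf. For these, the function $p(t)$ on the right-hand side of the scaled Newton system grows like $\exp(t^a)$. We assume that the logarithmic derivative of $|p|$ is of order $t^{a-1}$ with $a\ge1$, that $p$ satisfies a mild regularity condition to the left of $1$, and that the parameters satisfy $\beta\le1/8$ and $\tau\le1/4$. We prove that the algorithm stops after $O(n^{a/(a+1)}\log(n\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations. For $a>1$ the exponent is exact: from suitable points of the neighborhood, $\Omega(n^{a/(a+1)}/\sqrt{\log n})$ iterations do not halve the duality gap. For tanh, the longest step can need $\Omega(n^{2/3}/\sqrt{\log n})$ iterations even from a point of the central path, on instances that a fixed short step solves to the same accuracy in $O(\sqrt n\log n)$ iterations. For central starting points, a cap on the step-length that is independent of $n$ restores the $O(\sqrt nL)$ bound.

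**Keywords.** Linear programming, Interior point methods, Algebraically equivalent transformation technique, Lower bounds

**JEL classification number.** C61

## 1. Introduction

Darvay's algebraically equivalent transformation (AET) technique [3] produces search directions for interior point algorithms (IPAs) by applying a function $\varphi$ to the centering equation. Ai and Zhang [1] obtained $O(\sqrt nL)$ iterations in a wide neighborhood by giving separate step-lengths to the positive and negative parts of the direction. E.-Nagy and Varga [5] combined the two ideas in a general framework governed by

$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\varphi'(t^2)}.$$

They proved the $O(\sqrt nL)$ bound for a class in which $|p|$ grows linearly. Their implementation is greedy: it takes the longest step that the neighborhood allows.

Function classes are also known for short-step IPAs. Haddou et al. [6] considered concave transformations. The class of Illés et al. [7], recently used for infeasible IPAs by Lee and Yun [10], allows $|p|$ to grow at most quadratically.

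The best average running time in [5] belongs to a bounded transformation, the function $\sqrt u/(2(1+\sqrt u))$ of Kheirfam and Haghighi [8]. This suggests trying the standard bounded functions $1-e^{-u}$, $\tanh u$ and $\operatorname{erf}u$, for which $|p|$ grows faster than exponentially. We ask what such a transformation costs, and whether the longest step is still a good choice for it.

Our assumptions are stated in Section 2. They bound $\beta$ and $\tau$, require regularity of $p$ to the left of $1$, and ask that the logarithmic derivative of $|p|$ be comparable to a nondecreasing function. When this function is $t^{a-1}$, the results are as follows.

1. The greedy IPA needs $O(n^{a/(a+1)}\log(n\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations (Theorem 3.3).
2. For $a>1$, it can need $\Omega(n^{a/(a+1)}/\sqrt{\log n})$ iterations to halve the gap (Theorem 4.6). On this scale, the exponent $1/2$ therefore survives exactly up to exponential growth.
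3. If $a>1$ and $|p(\tau^{-1/2})|\ge\tau^{-1/2}$, a lower bound with exponent $\min\{a/(a+1),3/4\}$ holds from a central starting point, up to the same logarithmic factor and for accuracy $n^{-O(1)}$. From central points, a fixed short step needs only $O(\sqrt nL)$ iterations (Theorem 3.4).

Inside the class of [5], the greedy rule inherits the bound proved for the short step. The third result shows that outside this class it can be polynomially slower.

The closest earlier lower bounds are the $\Omega(n^{1/3})$ bound of Todd and Ye [13] for long-step methods, and the bounds close to $\sqrt n$ obtained from redundant Klee–Minty cubes by Deza et al. [4] and by Mut and Terlaky [12]. The exponential bound of Allamigeon et al. [2] uses data of exponential bit length. These results exploit the shape of the central path, so they do not exceed the short-step bound. Ours comes from a periodic motion of the algorithm itself, which resembles the desynchronized states of pulse-coupled oscillators [11]. To our knowledge, no upper or lower bound was known for the greedy IPA with these transformations.

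Section 2 describes the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 treats specific functions, and Section 6 concludes.

### 1.1. Notations

Operations on vectors are componentwise. We write $\mathbf e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$. Primes on the coordinates and parameters of an iterate denote their values after a step. Implied constants depend only on $p$, $\beta$ and $\tau$.

## 2. The theoretical basis of the algorithm

Consider the problem $\min\{\mathbf c^T\mathbf x:A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}$ with $n$ variables and dual slack vector $\mathbf s$. Let $\mathcal L=\ker A$. For a strictly feasible pair, put

$$\mu=\mathbf x^T\mathbf s/n,\qquad \nu=\tau\mu,\qquad \mathbf v=\sqrt{\mathbf{xs}/\nu},\qquad \mathbf p=p(\mathbf v).$$

Then $\|\mathbf v\|^2=n/\tau$. The function $p:(\xi,\infty)\to\mathbb R$ is continuous and has the sign of $1-t$. The neighborhood $\mathcal W$ of [5] consists of the strictly feasible pairs with $\mathbf v>\xi\mathbf e$ and $\|\mathbf p^+\|\le\beta$. A step of length $\alpha$ adds to $(\mathbf x,\mathbf s)$ the solution of

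$$\Delta\mathbf x\in\mathcal L,\qquad \Delta\mathbf s\in\mathcal L^\perp,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\nu\mathbf v\hat{\mathbf p},\qquad \hat{\mathbf p}=\alpha\mathbf p^-+\mathbf p^+. \tag{2.1}$$

We call $\alpha\in[0,1]$ *admissible* if the new point is in $\mathcal W$.

**Algorithm 2.1 (greedy IPA, [5, Algorithm 6.1]).** Start in $\mathcal W$. While $\mathbf x^T\mathbf s>\varepsilon$, take the step (2.1) with the largest admissible $\alpha$.

For $t>1$, let $P(t)=-p(t)$. We call $\delta_i=1-v_i^2$ the *deficit* of a coordinate, and we set

$$\psi(\delta)=p(\sqrt{1-\delta})^+,\qquad R(\delta)=\sqrt{1-\delta}\,\psi(\delta).$$

Throughout, $0<\beta\le1/8$ and $0<\tau\le1/4$, and the following conditions hold.

**(A1)** The set $\{t\le1:p(t)\le\beta\}$ is a closed interval $[\sqrt{1-\bar\delta},1]$. On $[0,\bar\delta]$, the function $R$ is continuously differentiable and $|R'-1|\le1/4$.

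**(A2)** $P$ is locally Lipschitz on $[1,\infty)$. There is a continuous nondecreasing function $\lambda$ with $\lambda(1)=1$ such that $P'(t)/P(t)=\Theta(\lambda(t))$ for large $t$.

From (A1) we get $\psi(\bar\delta)=\beta$ and $3\bar\delta/4\le R(\bar\delta)\le\beta$. Since $\psi'=R'/\sqrt{1-\delta}+\psi/(2(1-\delta))$, it follows that

$$\tfrac23\beta\le\bar\delta\le\tfrac43\beta\le\tfrac16,\qquad \tfrac34\le\psi'\le\tfrac32\ \text{ on }[0,\bar\delta]. \tag{2.2}$$

In particular, a limit of points of $\mathcal W$ with positive gap is in $\mathcal W$. If the supremum of the admissible steps is not attained, it therefore gives an optimal solution, and we stop.

Define $T_n$ and $\Lambda_n$ by

$$\Lambda_n=\lambda(T_n),\qquad T_n^2\Lambda_n=n.$$

Then $T_n\le\sqrt n$, $T_n\to\infty$ and $n/T_n=\sqrt{n\Lambda_n}$. For $\lambda(t)=t^{a-1}$, the last quantity is $n^{a/(a+1)}$.

## 3. The algorithm and its analysis

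Let $M=\max_iv_i\ge2$ and $U=\max_ix_is_i=\nu M^2$. Let $\Gamma(M)$ be the larger of $1$ and $\sup_{1<t\le M}P(t)/(t-1/t)$. By (A2), the last quotient eventually increases to infinity. Hence $\Gamma(M)=\Theta(P(M)/M)$.

### 3.1. Convergence analysis

Put $\mathbf{dx}=\mathbf v\Delta\mathbf x/\mathbf x$ and $\mathbf{ds}=\mathbf v\Delta\mathbf s/\mathbf s$. These vectors are orthogonal, their sum is $\hat{\mathbf p}$, and $\mathbf x'\mathbf s'=\nu(\mathbf v+\mathbf{dx})(\mathbf v+\mathbf{ds})$. The first lemma is a form of an identity that is standard in AET analyses [3].

**Lemma 3.1.** *After an admissible step, $0<\sqrt{x_i's_i'/\nu}\le v_i+\hat p_i/2$. In particular,*

$$x_i's_i'\le x_is_i\Big(1-\frac{\alpha P(v_i)}{2v_i}\Big)\ \text{ if }v_i>1,\qquad x_i's_i'<2\nu\ \text{ if }v_i\le1,$$

*and $U$ does not increase.*

*Proof.* Apply the inequality of arithmetic and geometric means to the positive numbers $v_i+dx_i$ and $v_i+ds_i$. For the consequences, use $\hat p_i\le\beta$ and $U\ge4\nu$. ∎

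The next proof follows the estimates of Ai and Zhang [1], but it allows the gap to increase.

**Lemma 3.2.** *At a point of $\mathcal W$, every $\alpha\ge0$ with $\alpha\|\mathbf p^-\|\le\beta$ and $\alpha\Gamma(M)\le1$ is admissible.*

*Proof.* If $v_i\ge1$, then $v_i^2+v_i\hat p_i\ge1$. Otherwise, $v_i^2+v_i\hat p_i=1-\delta_i+R(\delta_i)\ge1-\delta_i/4$. By orthogonality,

$$\|(\mathbf{dx\,ds})^-\|_1=\|(\mathbf{dx\,ds})^+\|_1\le\|\hat{\mathbf p}\|^2/4\le\beta^2/2.$$

Along the whole step, the products are thus at least $\nu(5/6-\beta^2/2)$, so the new point is positive.

By (2.2), $\|\boldsymbol\delta^+\|\le4\beta/3$. Therefore $\|(\mathbf e-\mathbf x'\mathbf s'/\nu)^+\|\le\beta/3+\beta^2/2$. Also, $\nu'/\nu=1+\tau\mathbf v^T\hat{\mathbf p}/n\le1+\tau\beta/\sqrt n$. Together these give

$$\|\boldsymbol\delta'^+\|\le\beta\left(\tfrac13+\tfrac\beta2+\tau\right)\le\tfrac23\beta,$$

and (2.2) shows that the new point is in $\mathcal W$. ∎

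### 3.2. The complexity of the algorithms

**Theorem 3.3.** *Assume (A1) and (A2). From any point of $\mathcal W$ with largest product $U_0$, Algorithm 2.1 stops after $O\big(\sqrt{n\Lambda_n}\,\log(2nU_0/\varepsilon)\big)$ iterations.*

*Proof.* We have $\Gamma(M)=O(\|\mathbf p^-\|)$. By Lemma 3.2, the greedy step satisfies $\alpha\ge\alpha_0:=\kappa_0/\|\mathbf p^-\|$ for a constant $\kappa_0\in(0,\beta]$.

Let $\gamma$ be the fixed point of the nondecreasing contraction

$$F(\gamma)=\frac1n\sum_i\max\{x_is_i,2\tau\gamma\}.$$

Then $\mu\le\gamma\le2\mu$, so $2\nu\le2\tau\gamma\le4\nu$. By Lemma 3.1, no term of the sum increases in a step. If the sum decreases by $D$ with $\gamma$ held fixed, monotonicity gives $\gamma'\le\gamma-D/n$.

We show that $\gamma$ or $U$ decreases by a factor $1-\Omega(T_n/n)$. Let $\mathcal J=\{i:v_i\ge3\}$.

*Case 1: $\|\mathbf p_{\mathcal J}\|^2<\|\mathbf p^-\|^2/2$.* Then $\|\mathbf p^-\|=O(\sqrt n)$, so $\alpha=\Omega(1/\sqrt n)$. The products with $v_i\ge3/2$ decrease by a factor $1-\Omega(1/\sqrt n)$. The others end at most at $9\nu/4\le9U/16$. This suffices, because $T_n\le\sqrt n$.

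*Case 2: $\|\mathbf p_{\mathcal J}\|^2\ge\|\mathbf p^-\|^2/2$ and $M\ge T_n$.* For $i\in\mathcal J$, the bound $\nu(v_i^2-\alpha_0v_iP(v_i)/2)$ on the new product is at least $4\nu$. Using $P(v_i)\le\Gamma(M)v_i$, we obtain

$$D\ge\frac{\nu\alpha_0}2\sum_{i\in\mathcal J}v_iP(v_i)\ge\frac{\nu\kappa_0\|\mathbf p^-\|}{4\Gamma(M)}=\Omega(\nu M).$$

Hence $\gamma'/\gamma\le1-\Omega(T_n/n)$.

*Case 3: $M<T_n$.* Since $\|\mathbf p^-\|\le\Gamma(M)\|\mathbf v\|$, we have $\alpha=\Omega(M/(P(M)\sqrt n))$. If $v_i\ge M-1/(2\lambda(M))$, then $P(v_i)=\Omega(P(M))$ by (A2), and the product decreases by a factor $1-\Omega(1/\sqrt n)$. The other products end at most at $U(1-1/(2M\lambda(M)))$, and $M\lambda(M)\le n/T_n$.

Finally, $\gamma U\ge\mu^2$ always, and initially $\gamma U\le2U_0^2$. The bound follows. ∎

From a central point, a cap on the step-length removes the factor $\sqrt{\Lambda_n}$.

**Theorem 3.4.** *Assume (A1) and (A2). There is a constant $\kappa>0$ with the following property. Consider a run that starts on the central path and takes admissible steps $\alpha\in[\kappa/\sqrt n,\kappa]$. Then $\alpha=\kappa/\sqrt n$ is admissible at every iterate, and the run stops after $O(\sqrt n\log(2\mathbf x_0^T\mathbf s_0/\varepsilon))$ iterations.*

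*Proof.* Choose $M_0>\sqrt{2/\tau}$ so large that $\Gamma:=\Gamma(M_0)=P(M_0)/(M_0-1/M_0)$. By continuity, there is $M_1\in[2,M_0)$ with $P(t)/t\ge\Gamma(1-\tau/2)$ on $[M_1,M_0]$.

We show by induction that $M\le M_0$. Since $\sum_{v_i>1}(v_i^2-1)\le n/\tau-5n/6$, we have

$$\mu'/\mu\ge1-\alpha\Gamma(1-5\tau/6).$$

Let $\kappa\Gamma\le\tau$. If $v_i\ge M_1$, then Lemma 3.1 gives

$$\frac{x_i's_i'}{x_is_i}\le\Big(1-\frac{\alpha\Gamma(1-\tau/2)}2\Big)^2\le1-\alpha\Gamma(1-3\tau/4)\le\frac{\mu'}\mu,$$

so $v_i'\le v_i$. Otherwise, $v_i'\le M_1/\sqrt{1-\kappa\Gamma}\le M_0$ for small $\kappa$.

Consequently $\|\mathbf p^-\|\le\Gamma\sqrt{n/\tau}$. Lemma 3.2 shows that $\kappa/\sqrt n$ is admissible if $\kappa\Gamma\le\beta\sqrt\tau$. As in Case 1 above, $U$ decreases by a factor $1-\Omega(1/\sqrt n)$ in each iteration. ∎

## 4. The lower bound

The construction has $k$ large products whose $v$-values are about $1/k$ apart. Since $P$ is steep, the direction acts essentially only on the largest one. Each large product is tied to a small one, which reaches the boundary of $\mathcal W$ once the large $v$-value has dropped by a constant. The large products therefore take turns, and about $\sqrt{n/k}$ rounds of $k$ iterations are needed. The main task is to prove that they never bunch together.

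In this section, $\lambda$ is unbounded. We fix small positive constants $\zeta$ and $c$, in this order, and integers $k=k_n\to\infty$ with $k\le c\Lambda_n/\log\Lambda_n$. Put

$$\rho=\tfrac3{10},\qquad \epsilon_k=k^{-2}\log k,\qquad Z_0=\sqrt{\zeta n/(8k)},\qquad K=Z_0/\zeta.$$

Then $kZ_0K=n/8$. Since $\Lambda_n=o(n)$, we have $Z_0\to\infty$ and $(K+\log k)/n=o(1/k)$. The constants in $O(\cdot)$ do not depend on $\zeta$, and $o(\cdot)$ refers to $n\to\infty$ with $\zeta$ and $c$ fixed.

### 4.1. A periodic model

Consider a scalar pair $(x,s)$ with deficit $\delta=1-xs/\nu$. A *passive step* of this pair has the form

$$\Delta s=\frac{\nu R(\delta)-sz}{x+\vartheta s}+O(\zeta k^{-2}),\qquad \Delta x=z+\vartheta\Delta s+O(\zeta k^{-2}), \tag{4.1}$$

$$1-\delta'=q\,(1-\delta+R(\delta)+E)+O(n^{-20}),\qquad E=\Delta x\Delta s/\nu, \tag{4.2}$$

where $z=O(1/k)$, $0<\vartheta=O(\zeta)$ and $q=\nu/\nu'=1+o(1/k)$.

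**Lemma 4.1.** *Let $x\in[1/10,10]$, $\delta\in[-1/10,\bar\delta]$ and $\nu\in[1/2,1]$. In a passive step, $\Delta s=O(\delta^++1/k)$, $\Delta x=O(\zeta\delta^++1/k)$, and*

$$\delta'^+\le\rho\delta^++O\big(k^{-2}+(1-q)^+\big). \tag{4.3}$$

*Suppose that $m<k$ such steps with $q\ge1$ start from a deficit in $[0,\bar\delta]$. Then the resulting deficit satisfies*

$$-\tfrac1{10}\le\delta_m\le\rho^m\bar\delta+\epsilon_k. \tag{4.4}$$

*Proof.* The first two bounds follow from (4.1), and they give $E=O(\zeta\delta^++k^{-2})$. On $[0,\bar\delta]$ we have $|\delta-R(\delta)|\le\delta/4$, and $R(\delta)=0$ for $\delta\le0$. So (4.2) yields (4.3), and also $\delta'^-\ge\delta^--\rho\delta^+-o(1/k)$. Iterating these inequalities gives (4.4), because $\rho\bar\delta/(1-\rho)\le1/14$. ∎

We will use the following consequence of (2.2) and $\sum_{m\ge1}\rho^{2m}<1/10$. If $\delta_m\le\rho^m\bar\delta+o(1/k)$ for $1\le m<k$, then

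$$\sum_{m\ge1}\psi(\delta_m)^2\le\tfrac25\beta^2. \tag{4.5}$$

If also $\sum_{m\ge0}\psi(\delta_m)^2=\beta^2$, then $\psi(\delta_0)\ge3\beta/4$ and $\delta_0\ge\beta/2$.

**Lemma 4.2.** *There are $\hat z\in[0,3/k]$, $d\in[\sqrt{\beta/3},1/2]$ and pairs $(x_m,s_m)$, $0\le m<k$, with deficits $\delta_m=1-x_ms_m$, such that:*

1. *Each pair with $m\ge1$ arises from its predecessor $(x,s)$ by a passive step without error terms, with $\nu=q=1$, $z=\hat z$ and $\vartheta=(Z_0+\hat z+x)/(K-s)$.*
2. *$x_0=(1-d)x_{k-1}=1$ and $s_0=(1+d)s_{k-1}$.*
3. *$\sum_m\psi(\delta_m)^2=\beta^2$, (4.4) holds, and $1-O(\zeta)\le x_m\le2+O(\zeta)$.*

*Proof.* For $(\delta_0,\hat z)\in[\beta/2,\bar\delta]\times[0,3/k]$, start from $(1,1-\delta_0)$ and apply the recursion in item 1. By induction and Lemma 4.1, (4.4) holds and $x_m=1+m\hat z+O(\zeta)$.

Define $d>0$ by $1-d^2=(1-\delta_0)/(1-\delta_{k-1})$. By (4.4), $d$ lies in the stated interval. Put

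$$F_1=\sum_m\psi(\delta_m)^2-\beta^2,\qquad F_2=(1-d)x_{k-1}-1.$$

We have $F_1<0$ at $\delta_0=\beta/2$ by (4.5), and $F_1\ge0$ at $\delta_0=\bar\delta$. Also, $F_2<0$ at $\hat z=0$ and $F_2>0$ at $\hat z=3/k$.

By the Poincaré–Miranda theorem [9], two continuous functions on a rectangle with these signs on opposite sides have a common zero. At that zero, the definition of $d$ gives $s_0=(1+d)s_{k-1}$. ∎

### 4.2. The instance and one greedy iteration

The instance has $k$ *blocks*, each consisting of a *large* pair $(X,S)$ and a *small* pair $(x,s)$. The other $n-2k$ pairs are called *filling* pairs. We index the blocks by their *age* $m\in\{0,\dots,k-1\}$. The block of age $k-1$ is *leading*. After an iteration it receives age $0$, and the other ages increase by one.

In the starting point $(\mathbf x^0,\mathbf s^0)$, the small pairs are those of Lemma 4.2, and $X_m=Z_0+x_m$, $S_m=K-s_m$. The filling pairs are $(\omega,1)$, with $\omega$ chosen so that $\nu=1$. Thus $\omega=1/\tau-1/8+o(1)>3$, and the starting point lies on the boundary of $\mathcal W$.

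Let $\mathcal L_0$ consist of the vectors that vanish on the filling coordinates and for which $\Delta X-\Delta x$ is the same in every block. Fix $\chi\in\{0,1\}$. The case $\chi=1$ serves the central start, and there we also require $k^2\le\zeta n$. Define $\mathbf u$ by

- $u_i=\chi/s_i^0$ on the $2k$ block coordinates,
- $u_i=1$ on the filling coordinates except the last one,
- $u_n=0$.

Let $\mathcal L=\mathcal L_0+\mathbb R\mathbf u$. We take $A$ with kernel $\mathcal L$, and set $\mathbf b=A\mathbf x^0$ and $\mathbf c=\mathbf s^0$. Every feasible pair satisfies

$$X_m-x_m=Z+a_m\eta,\qquad S_m+s_m=K,\qquad \sum_ms_m=\text{const},\qquad \mathbf u^T\mathbf s=\text{const}. \tag{4.6}$$

Here $Z$ and $\eta$ are scalars, and $a_m=O(\chi)$ is a constant attached to the block. The primal filling variables equal $\omega+\eta$, except that the last one equals $\omega$.

The *height* of a block is $H=XS/K$. From now on, $\delta_m$ is the deficit of the small pair of age $m$. We will maintain the following condition.

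**(R1)** We have $x_m\in[1/10,10]$, (4.4) holds, and $\sum_m\psi(\delta_m)^2=\beta^2$. Moreover, $\nu\in[1/2,1]$, $Z\in[Z_0/2,Z_0]$, $|\eta|\le1$, and all filling products are within $1/10$ of $\omega$.

Under (R1), the large pairs have $v^2\ge Z_0K/3=n/(24k)\ge4T_n^2$. By (A2), they therefore satisfy $P(v)\ge\exp(\Omega(\Lambda_nT_n))\ge\exp(\Omega(\sqrt n))$.

**Lemma 4.3.** *Assume (R1). Suppose that $P(v)$ for each other large pair is at most $k^{-10}$ times its value for the leading one. Put $\vartheta_m=X_m/S_m$ and $z=Z-Z'$. Then the greedy iteration has the following properties.*

1. *Each nonleading small pair makes a passive step with $q\ge1$, and*
$$H'-H=-\vartheta\,\Delta s^2/K+O(k^{-10}). \tag{4.7}$$
2. *We have $\sum_m\psi(\delta'_m)^2=\beta^2$ and $x_0'=(1-d)x_{k-1}$, where $\sqrt{\beta/3}\le d\le1/2$ and*
$$1-d^2=\frac{1-\delta_0'}{1-\delta_{k-1}}+o(1/k). \tag{4.8}$$
3. *Each filling product changes by $O(n^{-2})$, and*
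$$z\sum_{m<k-1}\frac{s_m}{x_m+\vartheta_ms_m}=d\,s_{k-1}+\sum_{m<k-1}\frac{\nu R(\delta_m)}{x_m+\vartheta_ms_m}+O(1/k), \tag{4.9}$$
$$\nu-\nu'=\frac\tau n\Big(d\,S_{k-1}(x_{k-1}+\vartheta_{k-1}s_{k-1})-\nu\sum_mR(\delta_m)+O(K/k)\Big). \tag{4.10}$$

*Proof.* First take any admissible $\alpha$. Write the right-hand side of (2.1) for the large pair of age $m$ as $-S_m\sigma_m$, and put $\sigma=\sigma_{k-1}$. For the other blocks, $0\le\sigma_m\le2k^{-10}\sigma$.

Since the leading value of $P$ is exponentially large, $\alpha=O(\sigma n^{-30})$. So the right-hand side is $r_m=\nu R(\delta_m)$ for a small pair and $0$ for a filling pair, up to $O((1+\sigma)n^{-20})$. We call errors of this size *negligible* and omit them. By (4.6),

$$\Delta s_m=\frac{r_m-s_mw_m}{x_m+\vartheta_ms_m},\qquad \Delta x_m=w_m+\vartheta_m\Delta s_m,\qquad w_m=z-\sigma_m-a_m\Delta\eta. \tag{4.11}$$

Since $\sum_m\Delta s_m=0$ and $\sum_mr_m=O(1)$, we obtain

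$$z=O\Big(\frac{1+\sigma}k+|\Delta\eta|\Big),\qquad \sum_m|\Delta s_m|=O(1+\sigma+k|\Delta\eta|).$$

Each dual filling variable except the last changes by the relative amount $-\Delta\eta/(\omega+\eta)$. Hence $\mathbf u^T\Delta\mathbf s=0$ gives $\Delta\eta=O(n^{-1}\sum_m|\Delta s_m|)$. It follows that

$$\Delta\eta=O((1+\sigma)/n),\qquad a_m\Delta\eta=O((1+\sigma)\zeta k^{-2}),\qquad z=O((1+\sigma)/k).$$

For the leading small pair, put $d=-\Delta x/x$. Then (4.11) gives

$$d=\frac{\sigma}{x+\vartheta s}+O\Big(\frac{1+\sigma}k\Big). \tag{4.12}$$

Positivity requires $d<1$, so $\sigma=O(1)$. Thus every admissible $\alpha$ is exponentially small, and $\nu'-\nu=O(K/n)=o(1/k)$. The nonleading small pairs make passive steps. Equation (4.7) follows from $\Delta X=\vartheta\Delta s-\sigma_m$ and $\Delta S=-\Delta s$. The filling products change by $O(\Delta\eta^2)=O(n^{-2})$.

Now let $\alpha$ be the greedy step, which exists by Lemma 3.2 and the last paragraph. Since $\alpha<1$, maximality forces $\|\mathbf p^+\|=\beta$ at the new point. Only small pairs contribute to this norm. By (4.3) and (4.5), $\delta_0'\ge\beta/2$.

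For the leading small pair, $r_{k-1}=O(\epsilon_k)$, so $\Delta s=ds+o(1/k)$. This gives (4.8). Together with $d\ge-O(1/k)$, it also gives the stated range of $d$. By (4.12), $\sigma=\Theta(1)$, and hence $q>1$.

Finally, (4.9) expresses $\sum_m\Delta s_m=0$. Equation (4.10) follows by summing the right-hand sides in (2.1) and using (4.12). ∎

By (4.9), there are constants $0<z_-<z_+$, depending only on $\beta$, such that

$$z_-/k\le z\le z_+/k. \tag{4.13}$$

### 4.3. The blocks stay apart

We call the iterates *states* and number them by $j\ge0$. We add a fictitious state $-1$, with the same small pairs and the same $S_m$ as state $0$, and with $\nu=1$, $\eta=0$ and $Z=Z_0+\hat z$. By Lemma 4.2, the transition from state $-1$ to state $0$ satisfies items 1 and 2 of Lemma 4.3, as well as (4.9) and (4.13).

For any quantity $f$, let $\nabla f_m^j=f_m^j-f_m^{j-1}$. This compares two consecutive blocks *at the same age*. Quantities such as $z_j$, $d_j$ and $q_j$ refer to the step from state $j$ to state $j+1$. Put $g_m=-\nabla H_m$. Our second condition is the following.

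**(R2)** For all $m$, we have $|\nabla\delta_m|\le2\sqrt\zeta/k$ and $z_-/3\le kg_m\le3z_+$. For $m=0$, we have $|\nabla\delta_0|\le\sqrt\zeta/k$ and $z_-/2\le kg_0\le2z_+$.

In state $0$, we have $\nabla\delta_m=0$ and $g_m=\hat z(1+o(1))$. So the stronger bounds hold there for every $m$.

**Lemma 4.4.** *For large $n$, every state $j\le kZ_0/(2z_+)$ satisfies (R1) and (R2).*

*Proof.* Suppose that the claim holds up to state $j$. The *life* of a block is the sequence of its passive steps since it last had age $0$, or since state $0$ if that is later. A life has fewer than $k$ steps. Along a life, and also within one state, $\sum_m|\Delta s_m|=O(1)$.

*Step 1: Lemma 4.3 applies.* By (4.7),

$$H_{m+1}^j-H_m^j=g_m^j+(H_{m+1}^j-H_m^{j-1})\ge\frac{z_-}{3k}-O\Big(\frac{\rho^{2m}+k^{-2}}K+k^{-10}\Big). \tag{4.14}$$

The error terms sum to $o(1)$, and each is $o(1/k)$ for $m\ge k/2$. So the leading height exceeds every other height by at least $z_-/(4k)$, and $H_m\ge H_0-o(1)$.

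For $v=\sqrt{KH/\nu}$ we have $dv/dH\ge1$, so the large $v$-values are separated from the leading one by at least the same amount. By (A2), the ratios of the corresponding values of $P$ are at most $\exp(-\Omega(\Lambda_n/k))$. This is at most $k^{-10}$ if $c$ is small. Hence Lemma 4.3 applies. Lemma 4.1 then gives (4.4) in state $j+1$; for blocks whose life began in state $0$, we prepend the steps of the model.

Fewer than $n$ iterations have been made, so the filling products are $\omega+O(1/n)$. By the last equation in (4.6), the average dual filling variable (the last one excluded) is $1+O(k/n)$. Hence $\eta=O(k/n)$ and $a_m\eta=O(\zeta/k)$. Consequently, up to state $j+1$,

$$H=Z+x-\frac ZKs-\frac{xs}K+O(\zeta/k). \tag{4.15}$$

*Step 2: first estimates for the differences.* From $s=\nu(1-\delta)/x$ and (R2), we get $\nabla s=O(|\nabla x|+1/k)$ in state $j$. Applying $\nabla$ to (4.15) and using $Z/K=O(\zeta)$ gives

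$$\nabla x_m^j=z_{j-1}-g_m^j+O(\zeta/k). \tag{4.16}$$

Thus $\nabla x$ and $\nabla s$ are $O(1/k)$, and $\nabla\vartheta=o(1/k)$.

By (4.13), $\nabla z_j=O(1/k)$. So (4.1) and (4.2) show that $\nabla x_m$, $\nabla s_m$ and $\nabla\delta_m$ are $O(1/k)$ in state $j+1$ for $m\ge1$. In both states, $\sum_m\psi(\delta_m)^2=\beta^2$, and therefore

$$\nabla\big(\psi(\delta_0)^2\big)=-\sum_{m\ge1}\nabla\big(\psi(\delta_m)^2\big). \tag{4.17}$$

By (4.4), this gives $\nabla\delta_0^{j+1}=O(1/k)$. By (4.8), $\nabla d_j=O(1/k)$. Hence $\nabla x_0$ and $\nabla s_0$ are $O(1/k)$ as well, and (4.16) also holds in state $j+1$.

In the states up to $j$, we have $\nabla R(\delta_m)=O(\min\{1/k,\rho^m+\epsilon_k\})$. These bounds sum over $m$ to $O(k^{-1}\log k)$. Applying $\nabla$ to (4.9) and (4.10), we obtain

$$\nabla z_j=O(k^{-2}\log k),\qquad \nabla q_j=O\Big(\frac{K+\log k}{nk}\Big)+o(k^{-2})=o(k^{-2}). \tag{4.18}$$

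The only exception is $\nabla q_0$, for which we use the bound $o(1/k)$. It occurs at most once in a life.

*Step 3: the deficits.* By (4.1) and (4.18), each passive step has $\nabla\Delta s=O(1/k)$ and $\nabla\Delta x=O(\zeta/k)$. Along a life, $\sum_m|\nabla\Delta s_m|=O(k^{-1}\log k)$. With Lemma 4.1, this yields $\sum_m|\nabla E_m|=O(\zeta/k)$.

The function $\delta-R(\delta)$ is $1$-Lipschitz. So (4.2) gives, along a life,

$$|\nabla\delta_{m+1}|\le|\nabla\delta_m|+\epsilon_m',\qquad \sum_m\epsilon_m'=O(\zeta/k).$$

It follows that $|\nabla\delta_m^{j+1}|\le2\sqrt\zeta/k$ for $m\ge1$.

The positive parts satisfy the stronger inequality

$$|\nabla(\delta_{m+1}^+)|\le\rho|\nabla(\delta_m^+)|+\epsilon_m'+O(k^{-2}).$$

If both compared deficits are positive, this holds because $|1-R'|\le1/4$. Otherwise both positive parts are at most $|\nabla(\delta_m^+)|$, and it follows from (4.3). Hence $|\nabla(\delta_m^+)|\le\rho^m\sqrt\zeta/k+O(\zeta/k)$ for $m\ge1$.

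We insert this into (4.17), and use (2.2), (4.4) and $\psi(\delta_0)\ge3\beta/4$:

$$\frac98\beta\,|\nabla\delta_0^{j+1}|\le\frac92\bar\delta\sum_{m\ge1}\rho^{2m}\frac{\sqrt\zeta}k+O\Big(\frac\zeta k\Big)\le\frac35\beta\frac{\sqrt\zeta}k+O\Big(\frac\zeta k\Big).$$

For small $\zeta$, we get $|\nabla\delta_0^{j+1}|\le\sqrt\zeta/k$. Now (4.8) improves the earlier estimate to $\nabla d_j=O(\sqrt\zeta/k)$.

*Step 4: the spacings.* By (4.7), the total change of $g$ along a life is

$$O\Big(K^{-1}\sum_m|\nabla(\vartheta\Delta s_m^2)|+k^{-9}\Big)=o(1/k).$$

This proves the bounds on $g_m^{j+1}$ for $m\ge1$. It also shows that $kg_{k-1}^j$ is within $o(1)$ of $[z_-/2,2z_+]$.

For the block of age $0$, we have $\nabla x_0^{j+1}=(1-d_j)\nabla x_{k-1}^j+O(\sqrt\zeta/k)$. Using (4.16) on both sides, together with (4.18), we find

$$g_0^{j+1}=(1-d_j)\,g_{k-1}^j+d_jz_j+O(\sqrt\zeta/k).$$

Since $d_j\ge\sqrt{\beta/3}$ and $kz_j\in[z_-,z_+]$, this gives $kg_0^{j+1}\in[z_-/2,2z_+]$ for small $\zeta$. Thus (R2) holds in state $j+1$.

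*Step 5: the rest of (R1).* Inequality (4.14) now holds in state $j+1$. With (4.15), it gives $x_0-O(\zeta)\le x_m\le x_{k-1}+O(\zeta)$. Also, $x_0\ge x_{k-1}/2-O(1/k)$. Hence $\max_mx_m\le2\min_mx_m+O(\zeta)$.

The filling products alone ensure $\nu\ge1/2$, and $\nu$ decreases. So the small products lie in $[5/12,11/10]$. The average of the $s_m$ is constant, and it lies in $[2/5,6/5]$ by Lemma 4.2. Therefore $\max_mx_m\ge1/3$ and $\min_mx_m\le11/4$, which gives $x_m\in[1/10,10]$. The range of $Z$ follows from (4.13) and the bound on $j$. ∎

### 4.4. Central starting points

With a small change of the subspace, the algorithm produces state $0$ by itself.

**Lemma 4.5.** *Let $\chi=1$ and $P(\tau^{-1/2})\ge\tau^{-1/2}$. Put $\hat\mu=n^C$ with a sufficiently large constant $C$. There is an orthogonal matrix $Q$ such that the instance with feasible sets in $\mathbf x^0+Q\mathcal L$ and $\mathbf s^0+Q\mathcal L^\perp$ has the following properties.*

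1. *The greedy step from its $\hat\mu$-center ends at $(\mathbf x^0,\mathbf s^0)$.*
2. *Lemma 4.4 remains valid.*

*Proof.* Put $\theta=1/(\tau\hat\mu)$. Let $h_i=1+O(n/\hat\mu)$ be the larger root of

$$h^2-(1+\theta)h+x_i^0s_i^0/\hat\mu=0.$$

For $i<n$, set $\hat s_i=s_i^0/h_i$ and $\hat x_i=\hat\mu/\hat s_i$. For the last coordinate, set $\hat x_n=x_n^0/h_n$ and $\hat s_n=\hat\mu/\hat x_n$. In both cases, $x_i^0/\hat x_i+s_i^0/\hat s_i=1+\theta$. So the differences $\Delta\mathbf x=\mathbf x^0-\hat{\mathbf x}$ and $\Delta\mathbf s=\mathbf s^0-\hat{\mathbf s}$ satisfy

$$\hat{\mathbf s}\Delta\mathbf x+\hat{\mathbf x}\Delta\mathbf s=-(1-\theta)\hat\mu\mathbf e,\qquad \Delta\mathbf x^T\Delta\mathbf s=0. \tag{4.19}$$

Let $\mathbf e_n$ be the last unit vector. Up to $n^{O(1)}/\hat\mu$, we have $-\Delta\mathbf x/\hat\mu=\mathbf u\in\mathcal L$ and $-\Delta\mathbf s/\hat\mu=\mathbf e_n/\omega\in\mathcal L^\perp$. Both pairs of vectors are orthogonal. Hence there is an orthogonal $Q$ with $\|Q-I\|\le n^{O(1)}/\hat\mu$, $\Delta\mathbf x\in Q\mathcal L$ and $\Delta\mathbf s\in Q\mathcal L^\perp$. The point $(\hat{\mathbf x},\hat{\mathbf s})$ is then the $\hat\mu$-center of the new instance.

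At this center, (4.19) is the step (2.1) with $\alpha=(1-\theta)/(\sqrt\tau P(\tau^{-1/2}))\le1$. For a general step, put $t=\alpha\sqrt\tau P(\tau^{-1/2})$. If $t\ge1$, the new gap is not positive. If $t<1$, the new deficits are $1-1/\tau+c_it^2/(1-t)$ with constants $c_i$.

Every deficit that is positive at $t=1-\theta$ has $c_i>0$, so it increases with $t$. Since $\|\mathbf p^+\|=\beta$ at $t=1-\theta$, no longer step is admissible. This proves item 1.

Under (R1), all variables and their reciprocals are bounded by $n^{O(1)}$. The scaled directions are orthogonal projections associated with a diagonal scaling of the subspace. Replacing $\mathcal L$ by $Q\mathcal L$ therefore changes a step by at most $n^{O(1)}\|Q-I\|$ times the norm of its right-hand side. It changes the relations (4.6) by at most $n^{O(1)}\|Q-I\|$. For large $C$, these errors are negligible in the sense of the proof of Lemma 4.3. They are absorbed by the error terms there and in (4.15). ∎

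**Theorem 4.6.** *Assume (A1) and (A2), and let $\lambda$ be unbounded. For all large $n$, the following statements hold.*

1. *There are a problem with $n$ variables and a point of $\mathcal W$ from which Algorithm 2.1 needs $\Omega\big(\sqrt{n\Lambda_n/\log\Lambda_n}\big)$ iterations to halve the duality gap.*
2. *Suppose also that $P(\tau^{-1/2})\ge\tau^{-1/2}$. There are a problem with $n$ variables and a central point from which Algorithm 2.1 needs*
$$\Omega\Big(\min\big\{\sqrt{n\Lambda_n/\log\Lambda_n},\ n^{3/4}\big\}\Big)$$
*iterations to reach an accuracy $\varepsilon$ with $\log(\mathbf x_0^T\mathbf s_0/\varepsilon)=O(\log n)$.*

*Proof.* By Lemma 4.4, $\nu\ge1/2$ during $\Omega(kZ_0)=\Omega(\sqrt{nk})$ iterations.

For the first statement, take $\chi=0$ and $k=\lfloor c\Lambda_n/\log\Lambda_n\rfloor$. For the second, take $\chi=1$ and replace $k$ by $\lfloor\sqrt{\zeta n}\rfloor$ if that is smaller. Then use Lemma 4.5 with $\varepsilon=n$. ∎

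The algorithm is invariant under diagonal scaling of the variables and under scaling of the objective. So the central point in the second statement may be taken to be $\mathbf x=\mathbf s=\mathbf e$.

## 5. Constants and properties for special functions

If $p$ comes from a transformation $\varphi$, then

$$R'(\delta)=1+R(\delta)\,\frac{\varphi''(1-\delta)}{\varphi'(1-\delta)}.$$

Hence (A1) holds whenever $p$ decreases on $(0,1)$ and $|\varphi''/\varphi'|\le1/(4\beta)$ on $[3/4,1]$.

For the functions in Table 1, $p$ decreases on $(0,1)$, and (A2) holds with $\lambda(t)=t^{a-1}$. In the first four rows, $|\varphi''/\varphi'|\le2$ on $[3/4,1]$, so all $\beta\le1/8$ and $\tau\le1/4$ are allowed. This includes the setting $\beta=\tau=1/8$ used in [5]. In rows 2–4, the condition $P(\tau^{-1/2})\ge\tau^{-1/2}$ also holds for all these $\tau$. In the last row, $\beta$ and $\tau$ must be small enough in terms of $a$.

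| | $\varphi(u)$ | $a$ | Greedy exponent, any start in $\mathcal W$ | Greedy exponent, central start |
|---|---|---|---|---|
| 1 | $1-e^{-\sqrt u}$ | $1$ | at most $1/2$ | at most $1/2$ |
| 2 | $1-e^{-u}$ | $2$ | $2/3$ | $2/3$ |
| 3 | $\tanh u$ | $2$ | $2/3$ | $2/3$ |
| 4 | $\operatorname{erf}u$ | $4$ | $4/5$ | between $3/4$ and $4/5$ |
| 5 | $1-\exp(-u^{a/2})$ | $a>1$ | $a/(a+1)$ | $a/(a+1)$ if $a\le3$, otherwise between $3/4$ and $a/(a+1)$ |

*Table 1. The exponent of $n$ in the worst-case iteration count, by Theorems 3.3 and 4.6.*

The last row shows that every exponent in $(1/2,1)$ occurs. For every row, Theorem 3.4 gives the exponent at most $1/2$ from a central start if the step is capped.

**Corollary 5.1.** *Let $\varphi(u)=\tanh u$, $\beta\le1/8$ and $\tau\le1/4$. For all large $n$, there are a problem with $n$ variables, the starting point $\mathbf x=\mathbf s=\mathbf e$, and an accuracy $\varepsilon=n^{-O(1)}$ for which the greedy IPA needs $\Omega(n^{2/3}/\sqrt{\log n})$ iterations. With the fixed step-length $\kappa/\sqrt n$, the same framework needs $O(\sqrt n\log n)$ iterations.*

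## 6. Conclusion

Under (A1) and (A2) with unbounded $\lambda$, the logarithmic derivative of $|p|$ determines the worst-case behavior of the greedy IPA. The algorithm needs $O(\sqrt{n\Lambda_n})$ iterations per unit of $\log(2nU_0/\varepsilon)$, and $\Omega(\sqrt{n\Lambda_n/\log\Lambda_n})$ iterations can be necessary to halve the gap. For the usual saturating transformations, the exponent is larger than $1/2$. In the central instances, the loss begins with one very long step, after which the large products are reduced one at a time. A constant cap on the step-length prevents this.

Some questions remain open. The logarithmic factors in the two bounds differ. For central starting points and $a>3$, we proved only the exponent $3/4$ as a lower bound. Our lower bounds concern the greedy rule in exact arithmetic, and they do not cover the plane search over both step-lengths in [5, Algorithm 3.1]. We have not tested whether the slowdown appears on practical instances.

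## References

[1] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[3] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (2003), pp. 51–92.

[4] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[5] M. E.-Nagy and A. Varga, *A long-step interior point framework and a related function class for linear optimization*, Corvinus Economics Working Papers, 01/2024.

[6] M. Haddou, T. Migot, and J. Omer, *A generalized direction in interior point method for monotone linear complementarity problems*, Optim. Lett., 13 (2019), pp. 35–53.

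[7] T. Illés, P. R. Rigó, and R. Török, *Unified approach of primal-dual interior-point algorithms for a new class of AET functions*, Corvinus Economics Working Papers, (2022).

[8] B. Kheirfam and M. Haghighi, *A full-Newton step feasible interior-point algorithm for $\mathcal P_*(\kappa)$-LCP based on a new search direction*, Croat. Oper. Res. Rev., (2016), pp. 277–290.

[9] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly, 104 (1997), pp. 545–550.

[10] J. Lee and S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[11] R. E. Mirollo and S. H. Strogatz, *Synchronization of pulse-coupled biological oscillators*, SIAM J. Appl. Math., 50 (1990), pp. 1645–1662.

[12] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, technical report, Lehigh University, (2014).

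[13] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.
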